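\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\noi}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\eps}{\varepsilon}

\title{How far does the late-mover advantage extend? Interior delegation outcomes for a class of concave demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noi In the interior solution of the $n$-stage Stackelberg game with delegation and linear demand, each firm earns more than its predecessor (Lekeas and Stamatopoulos, 2011). We determine how much of this ranking survives, for large $n$, in a class of concave demands that includes $P=a-Q^\alpha$, $\alpha\ge1$. For every fixed demand of positive curvature in the class, profits in every interior solution rise up to stage $\gamma n+O(1)$ and fall afterwards. The constant $\gamma=\ln(4/3)/\ln(8/3)\approx0.293$ does not depend on the demand. The last mover loses the top position at a curvature of $(8+o(1))2^{-n}$, and earns the least of all firms when the curvature is a constant above 2. Interior solutions exist, and they are subgame perfect if each firm may buy back a small quantity, of order $1/n$. Without buy-backs they withstand every deviation that keeps the incentive rates increasing.
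\end{abstract}

\noi\hspace{0.83cm}{\small\emph{Keywords}: Stackelberg oligopoly; managerial incentives; demand curvature}

\section{Introduction}

When identical firms choose quantities one after another, it usually pays to move early. Gal-Or (1985) established this for two players with decreasing reaction functions, and Boyer and Moreaux (1986) and Anderson and Engers (1992) obtained it in models with $n$ firms.

The conclusion changes if owners can reward their managers for sales, as in Vickers (1985), Fershtman and Judd (1987) and Sklivas (1987). Kopel and L\"offler (2008) found that the follower in a duopoly then earns more than the leader. Lekeas and Stamatopoulos (2011) solved the first-order conditions of the $n$-stage game under linear demand, building on the quantity formula of Pal and Sarkar (2001). In their solution the first firm offers no bonus, incentive rates rise along the order of play, and the profit $u_i^*$ of the $i$-th mover is proportional to $1-2^{-i}$. Hence $u_1^*<u_2^*<\cdots<u_n^*$. They left robustness beyond the linear model as a question for further work.

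Michelacakis (2016) and Delbono and Lambertini (2023) studied delegation by a leader and a follower under particular nonlinear demands. For an arbitrary number of stages, the nonlinear results we know of concern markets without delegation. Hinnosaar (2018) introduced the method of inverted best responses, which we use below, and gave general conditions for an early-mover advantage. Hinnosaar (2019) showed that small oscillations in demand can greatly change the leader's output. He also showed that, for a fixed regular demand, the leaders' outputs approach their linear-demand values as followers become numerous. Since price is then close to cost, one might expect the linear model to predict the ranking of profits in a large market under delegation as well.

We show that it does not, and we locate the stage at which the ranking breaks. We take $n$ large and consider a class of analytic demands for which the derivatives of quantity with respect to price are all nonpositive at marginal cost. Let $\kappa=QP''/P'$ be the curvature at the competitive output. In every interior solution, profits are proportional to
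$$\frac{1}{1+\frac{\kappa i}{2n}\left(\frac34\right)^{n-i}}-2^{-i},$$
up to an error small enough to compare neighboring firms. Profits are therefore single-peaked in the order of moves. For fixed $\kappa>0$ the peak lies about $29.3\%$ of the way down the order, whatever the demand, and all but a bounded number of firms earn more than the last mover. The complete ranking of the linear model requires $\kappa$ to be exponentially small in $n$, and we find the threshold up to a factor $1+O(1/n)$. The ranking of incentive rates, in contrast, holds throughout the class.

First-order conditions alone do not give an equilibrium, so we also examine large deviations. We prove that interior solutions are subgame perfect when a firm may be a net buyer of a small amount, which can tend to zero with $n$. No firm buys on the equilibrium path. If quantities must be nonnegative, as in Lekeas and Stamatopoulos (2011), we prove less: the managers' play is subgame perfect, and no owner gains from a change that keeps the rates increasing.

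Section 2 sets out the game and the class of demands. Section 3 contains the results and Section 4 some closing remarks. The longer proofs are in the Appendix.

\section{The framework}

There are $n$ firms with constant marginal cost $c$. Inverse demand $P(Q)$ is continuous, strictly decreasing and concave on $[0,K]$. We choose units so that $P(1)=c$ and $P'(1)=-1$, where $1<K$. Let $p=P(Q)-c$ be the \emph{margin} and $\bar p=P(0)-c$. Write demand as $Q=1-g(p)$. The function $g$ is increasing and convex, with $g(0)=0$ and $g(\bar p)=1$.

Fix $A\ge1$. The demand belongs to the class $\mathcal D(A)$ if $P(K)-c\le-1/A$ and, for $-1/A<p<\bar p$,
\begin{equation}\label{class}
g'(p)=1+\kappa p+\sum_{d\ge2}\theta_dp^d,\qquad 0\le\kappa\le A,\quad 0\le\theta_d\le\kappa A^d .
\end{equation}
The \emph{curvature} $\kappa$ equals $QP''/P'$ at $Q=1$, and linear demand has $\kappa=0$. The class contains concave quadratic demands $Q(P)$ and the power family $P=a-Q^\alpha$, $\alpha\ge1$, for suitable $A$. In our units the latter reads $p=(1-Q^\alpha)/\alpha$, so that $\kappa=\alpha-1$ and $\theta_d=\kappa\prod_{j=2}^d(\alpha-1/j)$.

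Throughout, demand is in $\mathcal D(A)$. Unless we say that the demand is fixed, the constants $C$, the constants in $O(\cdot)$, and the meaning of ``$n$ large'' depend on $A$ only. In particular, $\kappa$ may vary with $n$.

At stage 0 the owners simultaneously and publicly choose incentive rates $a_i\ge0$. At stage $i=1,\dots,n$, manager $i$ observes all earlier choices and selects $q_i$. Owner $i$ receives $u_i=pq_i$ and manager $i$ receives $T_i=(p+a_i)q_i$. The feasible quantities satisfy
$$q_i\ge-b,\qquad 0\le q_1+\cdots+q_i\le K .$$
We call this game $\Gamma_b$. In $\Gamma_0$ quantities are nonnegative. For $b>0$, one may think of each firm as owing $b$ units under a fixed-price contract, which it can either produce or buy in the market.

We consider subgame perfect Nash equilibria (SPNE) in pure strategies. A finite-horizon game of perfect information with continuous payoffs, and with compact feasible sets that vary continuously with the history, has such an equilibrium (Harris, 1985). So one exists after every choice of rates.

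\section{Results}
\subsection{Quantity stages}

Call $R_i=1-q_1-\cdots-q_i$ the \emph{room} left after stage $i$, with $R_0=1$. Following Hinnosaar (2018), we look for the room $G_i(p)$ after which the remaining managers bring about the margin $p$. Given $G_i$, manager $i$ chooses $p$ to maximize $(p+a_i)(R_{i-1}-G_i(p))$. His first-order condition is $R_{i-1}=G_{i-1}(p)$, where we define
\begin{equation}\label{rec}
G_n=g,\qquad G_{i-1}=L_iG_i,\qquad L_if=f+(p+a_i)f' .
\end{equation}
The slopes $s_i=G_i'$ satisfy
\begin{equation}\label{slope}
s_{i-1}=2s_i+(p+a_i)s_i' .
\end{equation}
Each $G_i$ is a power series with nonnegative coefficients and depends only on $a_{i+1},\dots,a_n$. For $i<n$ it exceeds 1 near $\bar p$. Thus, if $G_0(0)<1$, the equations
\begin{equation}\label{out}
G_0(p)=1,\qquad q_i=(p+a_i)s_i(p),\quad i=1,\dots,n,
\end{equation}
determine a unique margin in $(0,\bar p)$ and positive quantities.

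The next lemma gives conditions under which (\ref{out}) is the outcome when the managers optimize globally. It is convenient to rescale the rates as $x_i=2^{n-i}a_i$.

\vsp\noi\textbf{Lemma 1.} \emph{There are $b_0,\eta>0$, depending only on $A$, with the following property. Suppose that either}

\emph{(a) $0<b\le b_0$ and $x_i\le\eta b$ for all but at most one $i$; or}

\emph{(b) $b=0$, $a_1<\cdots<a_n$, and $x_i\le\eta$ for all $i<n$.}

\noi\emph{Then every SPNE of the quantity stages has the outcome (\ref{out}) if $G_0(0)<1$, and has $p\le0$ otherwise.}

\vspace{0.2cm}\noi\textbf{Proof.} See the Appendix.

\vsp\noi If all rates are zero, (\ref{slope}) and (\ref{out}) give $q_{i-1}\ge2q_i$. Without delegation, then, the ranking of the linear model holds for the whole class.

\subsection{Delegation stage}

Let $u_i=p(p+a_i)s_i(p)$ be the profit given by (\ref{out}), and put
$$w_i=\frac{\partial G_0}{\partial a_i}=L_1\cdots L_{i-1}s_i,\qquad
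v_i=\frac{s_i}{w_i}-\frac{s_{i-1}-s_i}{s_0}.$$
Since $\partial p/\partial a_i=-w_i/s_0$, equation (\ref{slope}) yields
\begin{equation}\label{foc}
\frac{\partial u_i}{\partial a_i}=ps_i-\frac{w_i}{s_0}\big[q_i+p(s_{i-1}-s_i)\big]=\frac{w_i}{s_0}\,(ps_0v_i-q_i).
\end{equation}
An \emph{interior solution} is a vector of rates with $G_0(0)<1$ at which, for every $i$, this derivative is nonpositive, and is zero if $a_i>0$. We mark its values with a star. For linear demand it is the solution computed by Lekeas and Stamatopoulos (2011). Define
$$\eps_i=\kappa\left(\frac34\right)^{n-i},\qquad \tau_i=\frac{i}{2n}\,\eps_i .$$

\noi\textbf{Lemma 2.} \emph{For $n$ large, an interior solution exists, and every interior solution has the following properties.}

\emph{(i) $0=a_1^*<a_2^*<\cdots<a_n^*$. Moreover, $2^np^*$ and all $x_i^*$ are $O(1/n)$.}

\emph{(ii) $u_i^*=\lambda v_i$, where $\lambda=(1+O(1/n))/(n^22^n)$ is independent of $i$ and}
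\begin{equation}\label{main}
v_i=\frac{1}{1+\tau_i}-2^{-i}+O\left(\frac{\eps_i}{n}\right).
\end{equation}

\noi\textbf{Proof.} See the Appendix.

\vsp\noi The term $\tau_i$ is absent from the linear model. At a given price, a unit increase in $a_i$ raises manager $i$'s sales by $s_i$ and total sales by $w_i$. Under linear demand the two are equal. Under concave demand the bonus also makes manager $i$'s sales more sensitive to price. This flattens the residual demand of his predecessors, who then sell more at any given price, so that delegation costs firm $i$ more. The effect is proportional to the predecessors' joint market share, about $i/n$, and to the curvature $\eps_i$ that remains after $n-i$ steps of backward induction.

\vsp\noi\textbf{Proposition 1.} \emph{There is a constant $B$, depending only on $A$, such that for $n$ large every interior solution $a^*$ has the following properties.}

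\emph{(i) If $B/n\le b\le b_0$, then $a^*$ and (\ref{out}) form an SPNE outcome of $\Gamma_b$.}

\emph{(ii) In $\Gamma_0$, (\ref{out}) is the unique SPNE outcome following $a^*$, and no owner gains from a deviation that leaves the rates strictly increasing.}

\vspace{0.2cm}\noi\textbf{Proof.} See the Appendix.

\vsp\noi We now rank the profits. Recall that $\gamma=\ln(4/3)/\ln(8/3)=0.2933\ldots$

\vsp\noi\textbf{Proposition 2.} \emph{For $n$ large, every interior solution has a stage $m$ such that}
$$u_1^*<u_2^*<\cdots<u_m^*\ge u_{m+1}^*>u_{m+2}^*>\cdots>u_n^* .$$
\emph{If $\kappa=0$, then $m=n$. If $\kappa>0$, then}
$$m=\min\left\{n,\ \gamma n+\frac{\ln(1/\kappa)}{\ln(8/3)}\right\}+O(1).$$
\emph{In particular, $m=\gamma n+O(1)$ for every fixed demand with $\kappa>0$.}

\vspace{0.2cm}\noi\textbf{Proof.} If $\kappa=0$, then (\ref{main}) reads $v_i=1-2^{-i}$. Let $\kappa>0$. Since $\tau_{i+1}-\tau_i=\tau_i(i+4)/(3i)$, we have
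$$v_{i+1}-v_i=2^{-i-1}-\frac{i+4}{3i}\cdot\frac{\tau_i}{(1+\tau_i)(1+\tau_{i+1})}+O\left(\frac{\eps_i}{n}\right).$$
For $i\le n/4$ the last two terms are $O(\eps_i)=O((27/64)^{n/4})$, while the first is at least $\frac12(1/2)^{n/4}$. So the difference is positive.

For $i>n/4$ we have $\eps_i\le8\tau_i$, and the $\tau_i$ are bounded. Hence
\begin{equation}\label{diff}
v_{i+1}-v_i=2^{-i-1}(1-\rho_i),\qquad
\rho_i=\frac{2^{i+1}\tau_i\,(1+O(1/n))}{3(1+\tau_i)(1+\tau_{i+1})}.
\end{equation}
Because $(1+\tau_i)/(1+\tau_{i+2})\ge\tau_i/\tau_{i+2}$,
$$\frac{\rho_{i+1}}{\rho_i}\ge\frac{2\tau_{i+1}}{\tau_{i+2}}\,(1-O(1/n))=\frac32-O(1/n)>1 .$$
Thus $\rho_i$ is strictly increasing. The ranking holds with $m$ the first $i>n/4$ such that $\rho_i\ge1$, or with $m=n$ if there is none. Finally, $\rho_i$ lies between two positive constant multiples of $\kappa(3/4)^n(8/3)^i$. Since $\kappa\le A$ and $\gamma>1/4$, this gives the stated location of $m$. \qed

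\subsection{Comparison with linear demand}

Proposition 2 shows that the first $\gamma n-O(1)$ inequalities of the linear ranking hold for the whole class, and that no fixed demand of positive curvature preserves a larger fraction. We next ask how close to linear the demand must be for all of them to hold.

\vsp\noi\textbf{Corollary 1.} \emph{There is a constant $C$ such that, for $n$ large, the following hold in every interior solution.}

\emph{(i) If $\kappa\le(8-C/n)2^{-n}$, then $u_1^*<u_2^*<\cdots<u_n^*$.}

\emph{(ii) If $\kappa\ge(8+C/n)2^{-n}$, then $u_{n-1}^*>u_n^*$.}

\vspace{0.2cm}\noi\textbf{Proof.} The complete ranking holds if $\rho_{n-1}<1$, and $u_{n-1}^*>u_n^*$ if $\rho_{n-1}>1$. We have $\tau_{n-1}=\frac38\kappa(1-1/n)$. If $\kappa\le1/n$, then (\ref{diff}) gives $\rho_{n-1}=2^{n-3}\kappa(1+O(1/n))$. If $\kappa>1/n$, it gives $\rho_{n-1}\ge2^n/(Cn)>1$. \qed

\vsp\noi Under linear demand the last mover earns almost twice as much as the first. A fixed curvature lowers this ratio by a factor that does not fade as $n$ grows.

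\vsp\noi\textbf{Corollary 2.} \emph{Fix a demand in $\mathcal D(A)$ with $\kappa>0$, and take any interior solution for each large $n$.}

\emph{(i) As $n\to\infty$, $u_m^*/u_1^*\to2$ and $u_n^*/u_1^*\to4/(2+\kappa)$.}

\emph{(ii) For all sufficiently large $n$, $u_i^*>u_n^*$ whenever $\log_2(1+2/\kappa)<i<n$. In particular, if $\kappa>2$, the last mover earns less than every other firm.}

\vspace{0.2cm}\noi\textbf{Proof.} By (\ref{main}) and Proposition 2, $v_m\to1$, $v_n\to2/(2+\kappa)$, and $v_i\to1-2^{-i}$ for each fixed $i$. This proves (i). Let $i_0$ be the least integer greater than $\log_2(1+2/\kappa)$. Then $1-2^{-i_0}>2/(2+\kappa)$, so eventually $u_{i_0}^*>u_n^*$ and $i_0<m<n-1$. Part (ii) follows from Proposition 2. \qed

\vsp\noi For $P=a-Q^\alpha$ the ratio $u_n^*/u_1^*$ tends to $4/(1+\alpha)$, which can be made arbitrarily small. When $\alpha>3$, the firm that does best under linear demand does worst in a large market, although its manager still has the highest incentive rate.

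\section{Conclusions}

We have measured the reach of the late-mover advantage in the interior solutions of a large sequential market, for a class of concave demands. Later managers are always given stronger incentives. For any fixed positive curvature, however, moving one place later raises profit only within about the first $29.3\%$ of the order of play. An exponentially small curvature is enough to displace the last mover from the top.

Two limits of the analysis should be kept in mind. We have not excluded equilibria of $\Gamma_b$ that are not interior solutions. Also, we neither claim nor expect that the restriction in Proposition 1(ii) can be dropped. In $\Gamma_0$, a deep cut in one rate may lead earlier managers to consider shutting that firm out, and (\ref{out}) need not describe the continuation even under linear demand.

Formula (\ref{main}) suggests that mildly convex demand would reinforce the late movers' advantage. Our proofs use the signs in (\ref{class}), and we leave that case open.

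\section*{Appendix}

Write $\sigma_i=s_i(0)$, $z=2^np$ and $X_i=x_1+\cdots+x_{i-1}$. If a series $f$ has nonnegative coefficients, then $L_jf\ge f$ coefficient by coefficient. By (\ref{slope}), $s_0=(1+L_1)\cdots(1+L_i)s_i$. Hence, for $p\ge0$,
\begin{equation}\label{pos}
s_{i-1}\ge2s_i,\qquad s_i\ge2^{n-i},\qquad s_i\le w_i\le s_0/2 .
\end{equation}
Moreover, by (\ref{rec}),
\begin{equation}\label{zero}
G_i(0)=\sum_{j>i}a_j\sigma_j\ge\sum_{j>i}x_j .
\end{equation}
All the proofs rely on the following estimates.

\vsp\noi\textbf{Lemma A.} \emph{There is $\delta\in(0,1/A)$, depending only on $A$, such that the following hold.}

\emph{(i) If $x_{i+1}+\cdots+x_n\le1$, then $\sigma_i\le C2^{n-i}$, and on $[-\delta2^{i-n},\bar p)$ the function $s_i$ is nondecreasing and at least $0.9\sigma_i$.}

\emph{(ii) Let $n$ be large, $\sum_jx_j\le1$, $0\le z\le1$ and $\xi=\max\{z,x_1,\dots,x_n\}$. Then}
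$$s_i=2^{n-i}(1+O(\xi)),\qquad \frac{s_{i-1}}{s_i}=2+O(\xi\eps_i),\qquad
\frac{w_i}{s_i}=1+\frac{\eps_iX_i}{2}+O(\xi\eps_i),$$
\emph{and both $pw_i'/w_i$ and $p^2s_i''/s_i$ are $O(z)$. The first estimate also holds for $i=0$.}

\vspace{0.2cm}\noi\textbf{Proof.} Put $k=n-i$ and write $s_i(p)=2^kS(2^kp)$, where $S(y)=\sum_d\theta_{d,k}y^d$. Comparing coefficients in (\ref{slope}) gives
$$\theta_{d,k+1}=2^{-d-1}\big[(d+2)\theta_{d,k}+(d+1)x_{n-k}\theta_{d+1,k}\big].$$
For $d\ge2$ we have $(d+2)2^{-d-1}\le2^{-d/2}$. By induction from (\ref{class}),
\begin{equation}\label{tail}
\theta_{d,k}\le\kappa\,(A2^{-k/2})^d\prod_{j>i}(1+Ax_j)\le C\kappa\,(A2^{-k/2})^d,\qquad d\ge2 .
\end{equation}
The two lowest coefficients start from $\theta_{0,0}=1$ and $\theta_{1,0}=\kappa$, and obey
$$\theta_{1,k+1}=\tfrac34\theta_{1,k}+\tfrac12x_{n-k}\theta_{2,k},\qquad
\theta_{0,k+1}=\theta_{0,k}+\tfrac12x_{n-k}\theta_{1,k}.$$
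Since $\theta_{2,k}=O(\kappa2^{-k})$, summing geometric series gives
\begin{equation}\label{low}
\eps_i\le\theta_{1,k}\le\eps_i(1+C\xi),\qquad 1\le\theta_{0,k}\le1+C\xi .
\end{equation}
For part (i) we use these bounds with $\xi=1$.

(i) For $y\ge0$ the claims follow from the signs of the coefficients. For $-\delta\le y\le0$ and $\delta\le1/(2A)$, (\ref{tail}) and (\ref{low}) give $S'(y)\ge\eps_i-C\kappa2^{-k}\delta$ and $S(y)\ge S(0)-C\delta$. As $\eps_i\ge\kappa2^{-k}$ and $1\le S(0)\le C$, a small $\delta$ suffices.

(ii) By (\ref{class}), $\bar p$ is bounded below in terms of $A$, so $p<\bar p$. The argument of $S$ is $y=2^{-i}z$, and $A2^{-k/2}y\le A2^{-n/2}\le1/2$. Therefore $S(y)=\theta_{0,k}+O(z\eps_i)$, while $S'(y)$ and $S''(y)$ are $O(\eps_i)$. This proves the estimates for $s_i$ and $p^2s_i''/s_i$. It also proves the one for $s_{i-1}/s_i$, which equals $2+(y+x_i)S'(y)/S(y)$.

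To estimate $w_i$, write, for $0\le t\le i-1$,
$$L_{i-t}\cdots L_{i-1}s_i(p)=2^k\sum_dh_{d,t}\,(2^{k+t}p)^d .$$
Then $h_{d,0}=\theta_{d,k}$ and
$$h_{d,t+1}=(d+1)2^{-d}\big[h_{d,t}+\tfrac12x_{i-t-1}h_{d+1,t}\big].$$
For $d\ge2$ we have $(d+1)2^{-d}\le(3/4)^{d/2}$. The induction used for (\ref{tail}) now gives
$$h_{d,t}\le C\kappa\big(A2^{-k/2}(3/4)^{t/2}\big)^d,\qquad d\ge2 .$$
For $d=0,1$ the factor $(d+1)2^{-d}$ equals 1. It follows that
$$h_{1,t}=\theta_{1,k}+O(\xi\kappa2^{-k})=\eps_i(1+O(\xi)),\qquad
h_{0,i-1}=\theta_{0,k}+\tfrac12\eps_iX_i+O(\xi\eps_i).$$
At $t=i-1$ the series is evaluated at $z/2$, and $A2^{-k/2}(3/4)^{t/2}\le A(3/4)^{(n-1)/2}\le1/2$. So $2^{-k}w_i=h_{0,i-1}+O(z\eps_i)$ and $2^{-k}pw_i'=O(z\eps_i)$. Together with $S(y)=\theta_{0,k}+O(z\eps_i)$ and (\ref{low}), this gives the remaining claims. \qed

\vsp\noi\textbf{Proof of Lemma 1.} Take $b_0=\delta/4$. We work backwards through the indices $i$ with $G_i(0)<1$. By (\ref{zero}), these form a final segment of $\{0,\dots,n\}$, and Lemma A(i) applies to them. Choose $\eta\le\delta/4$ so small that $x_i\le\eta b$ implies $a_i\sigma_i\le b/5$ for such $i$.

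\vspace{0.2cm}\noi\emph{Step 1: thresholds.} In case (a), define $\ell_i<0$ by $G_i(\ell_i)=G_i(0)-3b/2$ within the interval of Lemma A(i). That lemma gives
\begin{equation}\label{ell}
3b/2\le\sigma_i|\ell_i|\le5b/3 .
\end{equation}
In case (b), put $\ell_n=-\delta/2$, $\ell_{n-1}=-\min\{a_n,\delta/4\}$, and $\ell_i=-a_{i+1}$ for $i<n-1$. In both cases, for the indices under consideration,
\begin{equation}\label{order}
-\delta2^{i-n-1}\le\ell_i<\ell_{i-1}\le0,\qquad 1-K\le G_i(\ell_i)\le G_{i-1}(\ell_{i-1}).
\end{equation}
In case (a) this follows from (\ref{ell}), $\sigma_{i-1}\ge2\sigma_i$ and (\ref{zero}). In case (b) the first chain follows from the hypotheses, and $\ell_{i-1}+a_i\ge0$ gives $G_{i-1}(\ell_{i-1})\ge G_i(\ell_{i-1})>G_i(\ell_i)$. The lower bound $1-K$ comes from $g(\ell_n)\ge1-K$.

We prove the following statement by backward induction.
\begin{quote}
$(\mathrm C_i)$ In every SPNE of every subgame that starts after stage $i$, the final margin is the solution $p\ge\ell_i$ of $G_i(p)=R_i$ if $R_i\ge G_i(\ell_i)$, and is at most $\ell_i$ otherwise.
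\end{quote}
Statement $(\mathrm C_n)$ is the definition of $g$.

\vspace{0.2cm}\noi\emph{Step 2: a necessary condition.} Suppose that $(\mathrm C_i)$ holds and that manager $i$'s equilibrium choice leads to a margin $p>\ell_i$. Then $R_i=G_i(p)$, and by selling more he can induce any $p'\in(\ell_i,p)$. His payoff $(p'+a_i)(R_{i-1}-G_i(p'))$ has derivative $R_{i-1}-G_{i-1}(p')$. This derivative is negative near $\bar p$, so $p<\bar p$, and optimality requires
\begin{equation}\label{nec}
R_{i-1}\ge G_{i-1}(p).
\end{equation}

\noi\emph{Step 3: the induction.} Assume $(\mathrm C_j)$ for all $j\ge i$, and $G_{i-1}(0)<1$. If $R_{i-1}<G_{i-1}(\ell_{i-1})$, then (\ref{nec}) excludes a margin above $\ell_{i-1}$, as required.

Otherwise let $\hat p\ge\ell_{i-1}$ solve $G_{i-1}(\hat p)=R_{i-1}$. Put $\hat s=s_i(\hat p)$ and $\hat q=(\hat p+a_i)\hat s$. This quantity is feasible. Indeed, $\hat q\ge\ell_{i-1}\sigma_i\ge-5b/6$ in case (a), and $\hat q\ge0$ in case (b). The room it leaves is $G_i(\hat p)\ge1-K$, which is at most $R_{i-1}\le1$ if $\hat p\ge0$, and at most $G_i(0)<1$ if $\hat p<0$.

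The payoff from $\hat q$ is $\hat s(\hat p+a_i)^2\ge0$. By (\ref{order}) and Lemma A(i), $G_{i-1}$ is strictly increasing on $[\ell_i,\bar p)$. So $\hat q$ is the unique best choice among those that leave a room of at least $G_i(\ell_i)$.

Now consider a choice that leaves $R_i<G_i(\ell_i)$. Its quantity is positive by (\ref{order}), and it leads to a margin $p\le\ell_i$. If $p+a_i<0$, the payoff is negative. Suppose then that $p+a_i\ge0$, so that $a_i\ge|\ell_i|$. In case (b) this forces $i=n$. In case (a) it forces $i$ to be the exceptional index, and so $a_j\sigma_j\le b/5$ for all $j>i$. We claim that
\begin{equation}\label{tan}
R_i\ge G_i(\hat p)+\hat s\,(p-\hat p).
\end{equation}
Let $j\ge i$ be the largest index with $p\le\ell_j$. If $j=n$, then $R_j=g(p)$. If $j<n$, then $p>\ell_{j+1}\ge-\delta2^{j-n}$, and (\ref{nec}) applies to manager $j+1$. Either way, $R_j\ge G_j(p)$ and $G_j$ is convex on $[p,\bar p)$. This proves (\ref{tan}) when $j=i$.

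If $t=j-i\ge1$, we are in case (a). Each of the $t$ managers $i+1,\dots,j$ sells at least $-b$. Hence
$$R_i\ge G_j(0)-\sigma_j|p|-tb\ge G_i(0)-\tfrac12\sigma_i|p|-\tfrac65tb .$$
By (\ref{ell}), $\sigma_i|p|\ge2^t\sigma_j|\ell_j|\ge3tb$. Therefore $R_i\ge G_i(0)-0.9\sigma_i|p|\ge G_i(0)+\hat sp$. Convexity gives $G_i(0)\ge G_i(\hat p)-\hat s\hat p$, and (\ref{tan}) follows.

Since $R_{i-1}=G_i(\hat p)+\hat q$, (\ref{tan}) bounds the payoff from this choice by
$$\hat s\,(p+a_i)(2\hat p+a_i-p)=\hat s\big[(\hat p+a_i)^2-(p-\hat p)^2\big]<\hat s\,(\hat p+a_i)^2 .$$
So manager $i$ chooses $\hat q$, and $(\mathrm C_{i-1})$ holds.

\vspace{0.2cm}\noi\emph{Step 4: the outcome.} If $G_0(0)<1$, then $(\mathrm C_0)$ gives the positive margin in (\ref{out}). Each $(\mathrm C_i)$ then gives $R_i=G_i(p)$, and hence the quantities. Otherwise take $i$ with $G_i(0)<1\le G_{i-1}(0)$. A positive margin would imply $R_{i-1}\ge G_{i-1}(p)>1$ by (\ref{nec}), which is infeasible. \qed

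\vsp\noi\textbf{Proof of Lemma 2.} Let $\Omega=\{(z,x):0\le z\le1,\ x\ge0,\ \sum_jx_j\le1\}$. By (\ref{pos}) and (\ref{zero}), $G_0(p)\ge z+\sum_jx_j$, so every solution of (\ref{out}) lies in $\Omega$.

On $\Omega$, Lemma A(ii) and $\sum_{j\le i}\eps_j\le4\eps_i$ give
$$\frac{s_{i-1}-s_i}{s_0}=\Big(\frac{s_{i-1}}{s_i}-1\Big)\prod_{j=1}^{i}\frac{s_j}{s_{j-1}}=2^{-i}(1+O(\xi\eps_i)).$$
Consequently,
\begin{equation}\label{vv}
v_i=\frac1{1+\eps_iX_i/2}-2^{-i}+O(\xi\eps_i),\qquad v_1+\cdots+v_i=i+O(1).
\end{equation}
Also $v_i\le1$ by (\ref{pos}), and $v_1=s_1/s_0$ because $w_1=s_1$. For $i\ge2$,
\begin{equation}\label{strict}
v_i-\frac{s_i}{s_0}=\frac{s_i}{w_i}-\frac{s_{i-1}}{s_0}\ge\frac1{1+C\eps_i}-2^{1-i}>0 .
\end{equation}
The last inequality holds for $n$ large, since $\eps_i$ is small when $i\le n/2$ and $2^{1-i}$ is small otherwise.

For $i=1$ the derivative (\ref{foc}) equals $-a_1s_1^2/s_0$, which forces $a_1^*=0$. For $i\ge2$ it is positive at $a_i=0$, by (\ref{strict}). The interior solutions are thus exactly the solutions of (\ref{out}) that satisfy
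\begin{equation}\label{eq}
q_i=ps_0v_i,\qquad i=1,\dots,n .
\end{equation}

\noi\emph{Existence.} Given a point of $\Omega$, put $\Lambda=(1-g(p))/\sum_jv_j$. For $n$ large, $0<\Lambda\le1$, by (\ref{vv}) and $g(p)=O(2^{-n})$. Define a new margin and new rates by
$$\tilde p=\frac{\Lambda}{s_0},\qquad \tilde a_i=\Lambda\Big(\frac{v_i}{s_i}-\frac1{s_0}\Big)\ge0 .$$
By (\ref{pos}), $2^n\tilde p\le\Lambda$ and $2^{n-i}\tilde a_i\le\Lambda v_i$. We have therefore defined a continuous map of $\Omega$ into itself, and it has a fixed point by Brouwer's theorem. At that point $p>0$, $\Lambda=ps_0$ and $(p+a_i)s_i=\Lambda v_i$. Hence $G_0(p)=g(p)+\sum_i(p+a_i)s_i=1$. So $G_0(0)<1$, and both (\ref{out}) and (\ref{eq}) hold.

\vspace{0.2cm}\noi\emph{Estimates.} Take any interior solution. Summing (\ref{eq}) and using (\ref{vv}),
$$ps_0=\frac{1-g(p)}{n+O(1)}=\frac1n+O(n^{-2}).$$
Since $z\le ps_0$ and $x_i\le q_i\le ps_0$, we obtain $\xi=O(1/n)$. By Lemma A(ii), $x_j=q_j(1+O(1/n))-2^{-j}z$. Summing over $j<i$ with (\ref{vv}) and (\ref{eq}) gives $X_i=i/n+O(1/n)$. Now (\ref{vv}) becomes (\ref{main}). Also $u_i^*=\lambda v_i$ with $\lambda=(ps_0)^2/s_0$, which proves (ii).

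It remains to order the rates. By (\ref{eq}) and (\ref{pos}), $(p+a_{i+1})/(p+a_i)\ge2v_{i+1}/v_i$. For $i\le n/2$, (\ref{main}) gives $v_{i+1}/v_i\ge1-o(1)$. For $i>n/2$ it gives $v_{i+1}/v_i=(1+\tau_i)/(1+\tau_{i+1})+o(1)\ge3/4-o(1)$. In both cases $a_{i+1}^*>a_i^*$. \qed

\vsp\noi\textbf{Proof of Proposition 1.} By Lemma 2(i) we can choose $B$ so that $x_j^*\le\eta B/n$ for all $j$. In part (i), Lemma 1(a) then applies to $a^*$ and to every unilateral deviation from it. In part (ii), Lemma 1(b) applies to $a^*$ and to the deviations considered, because $a_i<a_{i+1}^*$ implies $x_i=O(1/n)$. Select an arbitrary SPNE of the quantity stages after each vector of rates, and let owner $i$ deviate to $a_i$.

\vspace{0.2cm}\noi\emph{Deviations with $G_0(0)<1$.} The outcome is (\ref{out}). Write $G_0=H+a_iw_i$. The series $H$, $w_i$ and $s_i$ have nonnegative coefficients and do not depend on $a_i$. These deviations correspond one-to-one to margins $p\in(0,p_0]$, where $H(p_0)=1$, through
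$$a_i=a(p)=\frac{1-H(p)}{w_i(p)} .$$
As $H'\ge2^n$, we have $2^n(p_0-p^*)\le a_i^*w_i(p^*)=O(1/n)$. Thus $z=O(1/n)$ on the whole interval.

Differentiating $H+aw_i=1$ once and twice gives
$$a'=-\frac{s_0}{w_i}\le-2,\qquad a''=-\frac{H''+aw_i''+2a'w_i'}{w_i}\le2|a'|\,\frac{w_i'}{w_i}.$$
Let $\mu=p+a(p)$. Then $|\mu'|\ge|a'|/2$, and so
$$(\ln\mu)''\le4\,\frac{w_i'}{w_i}\,\frac{|\mu'|}{\mu}-\Big(\frac{\mu'}{\mu}\Big)^2\le4\Big(\frac{w_i'}{w_i}\Big)^2 .$$
The owner's profit is $u_i=p\mu s_i$. By Lemma A(ii),
$$p^2(\ln u_i)''\le-1+4\Big(\frac{pw_i'}{w_i}\Big)^2+\frac{p^2s_i''}{s_i}=-1+O(1/n)<0 .$$
So $u_i$ is strictly log-concave in $p$. Its derivative vanishes at $p^*$ by (\ref{eq}), and hence no such deviation is profitable.

\vspace{0.2cm}\noi\emph{Deviations with $G_0(0)\ge1$.} Here $a_i>a_i^*$, and $p\le0$ by Lemma 1. A positive profit would require both $p<0$ and $q_i<0$. Every manager can secure zero by choosing a zero quantity, so $q_i<0$ implies $p+a_i\le0$. For $j<i$ we have $a_j^*<a_i$, hence $p+a_j^*<0$ and $q_j\le0$. But then $q_1+\cdots+q_i<0$, which is infeasible. The deviation therefore yields at most $0<u_i^*$. \qed

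\section*{References}

\noi Anderson, S. and Engers, M. (1992), Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127--135.

\vspace{0.2cm}\noi Boyer, M. and Moreaux, M. (1986), Perfect competition as the limit of a hierarchical market game, Economics Letters, 22, 115--118.

\vspace{0.2cm}\noi Delbono, F. and Lambertini, L. (2023), Stackelberg leadership and managerial delegation under hyperbolic demand, Economics Letters, 224, 111006.

\vspace{0.2cm}\noi Fershtman, C. and Judd, K.L. (1987), Equilibrium incentives in oligopoly, American Economic Review, 77, 927--940.

\vspace{0.2cm}\noi Gal-Or, E. (1985), First mover and second mover advantages, International Economic Review, 26, 649--653.

\vspace{0.2cm}\noi Harris, C. (1985), Existence and characterization of perfect equilibrium in games of perfect information, Econometrica, 53, 613--628.

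\vspace{0.2cm}\noi Hinnosaar, T. (2018), Optimal sequential contests, arXiv:1802.04669.

\vspace{0.2cm}\noi Hinnosaar, T. (2019), Stackelberg independence, arXiv:1903.04060.

\vspace{0.2cm}\noi Kopel, M. and L\"offler, C. (2008), Commitment, first-mover and second-mover advantage, Journal of Economics, 94, 143--166.

\vspace{0.2cm}\noi Lekeas, P.V. and Stamatopoulos, G. (2011), Strategic delegation in a sequential model with multiple stages, arXiv:1107.3198.

\vspace{0.2cm}\noi Michelacakis, N.J. (2016), Strategic delegation effects on Cournot and Stackelberg competition, MPRA Paper 71052.

\vspace{0.2cm}\noi Pal, D. and Sarkar, J. (2001), A Stackelberg oligopoly with non-identical firms, Bulletin of Economic Research, 53, 127--134.

\vspace{0.2cm}\noi Sklivas, S. (1987), The strategic choice of managerial incentives, Rand Journal of Economics, 18, 452--458.

\vspace{0.2cm}\noi Vickers, J. (1985), Delegation and the theory of the firm, Economic Journal, 95, 138--147.

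\end{document}
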